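# The Pareto frontier of offline-to-online learning in multi-armed bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit learner that inherits logged data has two competitors: the policy that produced the data, and the best arm. Sentenac, Lee and Szepesvári (2025) bounded the regret against both with a single algorithm, OtO. We determine the best possible trade-off. For bounded rewards, any offline sample counts, any horizon and any allowance $B\ge0$ on the expected regret against the logging policy, we find the smallest achievable worst-case regret up to a universal constant, with no logarithmic gap. In particular, with balanced data one can be minimax optimal and have no expected regret against the logging policy. The optimal algorithm splits each well-covered arm into clones, so that the logging policy becomes uniform and safety follows from symmetry. A second, horizon-free algorithm improves all three inequalities in the main theorem on OtO, including the high-probability and instance-dependent ones.

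## 1 Introduction

A learning system usually replaces an older one, and the logs of the older system are its first data. The new system should eventually find the best action. It should also not do much worse than its predecessor while it searches.

Sentenac et al. (2025) formalized this problem for $K$-armed bandits with $m_i$ offline samples from arm $i$ and $m=\sum_i m_i$ samples in total. Their algorithm OtO plays the optimistic (UCB) arm when a budget allows it, and the pessimistic (LCB) arm otherwise. Let $\beta=\sqrt{2\log(K/\delta)}\sum_i\sqrt{m_i}/m$, and let $\alpha>0$ be a tuning parameter. Their main theorem bounds the regrets against the logging policy and against the best arm by

$$
(1+\alpha)\beta T
\qquad\text{and}\qquad
\text{(regret bound of UCB)}+\frac{12K\log(K/\delta)}{\alpha\beta}. \tag{1}
$$

When the horizon $T$ is unknown, $1+\alpha$ becomes $1+2\alpha$.

No choice of $\alpha$ brings the first bound below $\beta T$. The second bound charges for all $K$ arms, however well the data cover them. Are these costs necessary? More generally, which pairs of regrets are achievable?

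Our main result, Theorem 1, answers these questions up to universal constants. Neither cost is necessary in general. The logging policy explores at no cost relative to itself, so the learner pays only for the exploration that each arm needs *beyond its logging share*. The gain over (1) can be polynomial in either regret.

Theorem 1 concerns expected regret, rewards in $[0,1]$ and a known horizon. Corollary 2 removes the need to know the horizon for power-law allowances. Theorem 2 gives high-probability and instance-dependent bounds that improve (1) term by term, and it covers subgaussian rewards.

## 2 Related Works

**Offline and Offline-to-Online Learning**: Xiao et al. (2021) and Rashidinejad et al. (2021) analyze pessimism in offline bandits. Shivaswamy and Joachims (2012) study UCB with a warm start. Without a safety constraint, Cheung and Lyu (2024) and Sentenac et al. (2025) determine the minimax regret for given counts up to logarithmic factors. Theorem 1 closes that gap too. Chandak et al. (2026) extend OtO to linear bandits. Their bound against the logging policy keeps a term analogous to $\beta T$.

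**Competing with a Baseline**: Even-Dar et al. (2008) obtain constant regret against a fixed mixture under full information. For bandits without offline data, two extreme cases are understood.

- For a single baseline arm, Lattimore (2015) shows that an allowance $B\le\sqrt{KT}$ costs a regret of order $\min(T,KT/B)$.
- For a baseline giving every arm probability at least $\pi_{\min}>0$, Müller et al. (2025) study a constant allowance. They prove a lower bound of order $\sqrt{T/\pi_{\min}}$ for a particular baseline, and match it up to logarithms for stochastic rewards. Hu et al. (2026) continue this line in the adversarial setting.

Both rates are special cases of our frontier, which covers every logging policy, allowance and ratio of offline to online data. A zero allowance is met by the absolutely expedient automata of Lakshmivarahan and Thathachar (1973). Our concern is its optimal cost.

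Budgeted exploration originates in conservative bandits (Wu et al., 2016). Our second algorithm uses their idea for an unknown baseline; see also Cheng (2026).

## 3 Setting and Notation

There are $K\ge2$ arms with means $\mu_i\in[0,1]$. Rewards are independent and lie in $[0,1]$ unless stated otherwise. The learner receives $m_i\ge0$ samples of arm $i$, where the counts are fixed and $m\ge1$. It then pulls arms $I(1),I(2),\dots$, possibly at random. We write $T_i(t)$ for the number of pulls of arm $i$ in the first $t$ rounds.

The logging policy is $\pi_i=m_i/m$, and its value is $\mu_0=\sum_i\pi_i\mu_i$. Put $\mu^*=\max_i\mu_i$, $\Delta_i=\mu^*-\mu_i$ and $\Delta_0=\mu^*-\mu_0$. For $J\subseteq[K]$, put $m_J=\sum_{i\in J}m_i$ and $\pi(J)=m_J/m$. The two regrets are

$$
R(t)=\sum_{\tau\le t}(\mu^*-\mu_{I(\tau)}),\qquad R^{\log}(t)=\sum_{\tau\le t}(\mu_0-\mu_{I(\tau)}).
$$

Let $\mathcal R(t)$ and $\mathcal R^{\log}(t)$ be the suprema of their expectations over all instances with the given counts. Expectations include the offline data. The *frontier* is

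$$
F(T,B)=\inf\{\mathcal R_{\mathcal A}(T):\ \mathcal A\text{ is an algorithm with }\mathcal R^{\log}_{\mathcal A}(T)\le B\}.
$$

For a precision $\varepsilon>0$, define

$$
\phi(x)=\frac{e^{-x\varepsilon^2}}{(x+T)\varepsilon^2},\qquad a_i=\phi(m_i).
$$

Informally, $a_i$ is the fraction of the horizon needed to check arm $i$ at precision $\varepsilon$. Call $\varepsilon$ **$(T,B)$-feasible** if

$$
\sum_i a_i\le1\qquad\text{and}\qquad T\varepsilon\sum_i(a_i-\pi_i)_+\le B. \tag{2}
$$

The first condition says that there is enough time. The second says that the allowance covers the pulls in excess of the logging shares, at a price of $\varepsilon$ each. With $\inf\emptyset=\infty$, set

$$
\varepsilon^*(T,B)=\min\big(1,\ \inf\{\varepsilon:\varepsilon\text{ is }(T,B)\text{-feasible}\}\big).
$$

The first condition gives $\varepsilon^*>0$. By continuity, $\varepsilon^*$ is feasible whenever $\varepsilon^*<1$.

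**Lemma 1.** *If $\varepsilon$ is $(T,B)$-feasible, $1\le T'\le T$ and $\lambda\ge\sqrt{T/T'}$, then $\lambda\varepsilon$ is $(T',B/\lambda)$-feasible.*

*Proof*: Let $\rho=T/(T'\lambda^2)\le1$. Since $m_i+T'\ge(T'/T)(m_i+T)$, the new values satisfy $a_i'\le\rho a_i$. Hence $(a_i'-\pi_i)_+\le\rho(a_i-\pi_i)_+$. Finally, $T'\lambda\varepsilon\rho=T\varepsilon/\lambda$. $\square$

In particular, $\varepsilon^*$ can be computed by bisection.

Sort the probabilities as $\pi_{(1)}\le\dots\le\pi_{(K)}$, and let $C_k=\max(K,1/\pi_{(k+1)})$ for $0\le k<K$. We use the conventions $0/0=0$ and $x/0=\infty$ for $x>0$. The symbol $\asymp$ means equality up to universal constants.

## 4 The Cloning Algorithm

Suppose first that all counts are equal. A symmetric algorithm that responds monotonically to rewards pulls better arms more often on average. It therefore does at least as well as the uniform policy, without certifying any decision as safe.

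We create this symmetry for general counts. Each well-covered arm is split into *clones*, in number proportional to $\pi_i$, and all clones receive the same amount of offline data. Each remaining arm is represented by one *probe*, whose index is penalized. Clones and probes are both called *copies*. Pulling a copy means pulling its arm and giving the observation to that copy alone.

Fix a feasible $\varepsilon$. Let $\nu>0$ be the unique solution of $\phi(\nu)=2\nu/m$. Since $\phi$ is decreasing, the set of well-covered arms can be written in two ways:

$$
S=\{i:a_i\le2\pi_i\}=\{i:m_i\ge\nu\}.
$$

By (2), $\pi(S^c)\le1/2$. So $S$ is nonempty and $m_S\ge\max(\nu,m/2)$. The total number of clones is $N=\lceil m_S/\nu\rceil\le 2m_S/\nu$, which gives

$$
1\le N\phi(\nu)\le4. \tag{3}
$$

We allocate the clones by systematic sampling (Madow, 1949). Cut $[0,N)$ into intervals of lengths $Nm_i/m_S$, for $i\in S$. Draw $\xi$ uniformly from $[0,1)$, and let $N_i$ count the points of $\xi+\mathbb Z$ in interval $i$. Then

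$$
\sum_{i\in S}N_i=N,\qquad \mathbb E N_i=\frac{Nm_i}{m_S},\qquad 1\le N_i\le \frac{m_i}{\nu}+2\le\frac{3m_i}{\nu}.
$$

Thus arm $i$ has enough data to give $\lfloor\nu/3\rfloor$ distinct samples to each of its clones.

> **Algorithm 1: Clone.** Input: the offline data, $T$ and $B$.
>
> 1. Set $\varepsilon=50\,\varepsilon^*(T,B)$. If $\varepsilon>1/40$, draw every arm from $\pi$ and skip the remaining steps.
> 2. For $i\in S$, create $N_i$ clones $j$ and give them disjoint consecutive blocks of $n_j=\lfloor\nu/3\rfloor$ samples. For $i\notin S$, create one probe $j$ holding all $n_j=m_i$ samples.
> 3. Replace every reward $x$, offline or online, by an independent Bernoulli$(x)$ bit. Let $Y_j(n)$ be the sum of the first $n$ bits of copy $j$.
> 4. After $s$ online pulls of copy $j$, define
> $$H_j(s)=\frac{Y_j(n_j+s)+1/(4\varepsilon)}{n_j+s},\qquad G_j(s)=\min_{0\le s'\le s}H_j(s')-3\varepsilon\,\mathbf 1\{j\text{ is a probe}\}.$$
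> 5. In each round, pull the copy with the largest current index $G_j$. Break ties by a uniformly random priority order drawn at the start.

**Remark 1.** Several ingredients are borrowed. Duplicating actions to encode a prior is a familiar device in prediction with expert advice. The reduction to bits is from Agrawal and Goyal (2012). Bonuses proportional to $1/n$ appear in Simchi-Levi et al. (2022), penalized indices in Lattimore (2015), and running minima of indices in Weber (1992).

**Theorem 1.** *For all offline counts, all $T\ge1$ and all $B\ge0$, the following hold.*

*(a) Clone satisfies*
$$
\mathcal R^{\log}(t)\le B\ \text{ for every }t\le T,\qquad \mathcal R(T)\le2000\,T\varepsilon^*(T,B).
$$

*(b) Every algorithm with $\mathcal R^{\log}(T)\le B$ satisfies $\mathcal R(T)\ge T\varepsilon^*(T,B)/3200$. This holds even if only Bernoulli instances are considered.*

*Consequently, $F(T,B)\asymp T\varepsilon^*(T,B)$.*

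*Sketch of Proof*: By symmetry, the clones lose nothing in expectation against their own average. The probe of arm $i$ loses $O(T\varepsilon a_i)$, and (2) pays for this loss. Conversely, an algorithm with regret much smaller than $T\varepsilon$ must give arm $i$ about $Ta_i$ pulls even when that arm is slightly worse than the others. Section 6 contains the full proof. $\square$

We have not optimized the constants.

## 5 Regret Analysis Along the Frontier

Table 1 compares (1) with points on the frontier. In the first three rows, (1) can be improved by a polynomial factor or more in at least one regret. In the last row, Theorem 1(b) shows that its trade-off was optimal up to logarithms. The proofs for this section are in the appendix.

| Offline data | Horizon | Bound (1), $\alpha=1$ | Theorem 1 |
|---|---|---|---|
| Balanced | $m/K$ | $(\sqrt{m/K},\ \sqrt{Km})$ | $(0,\ \sqrt{(m/K)\log K})$ |
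| Balanced | $m$ | $(\sqrt{Km},\ \sqrt{Km})$ | $(0,\ \sqrt{Km})$ |
| One unseen arm, others balanced | $m$ | $(\sqrt{Km},\ \sqrt{Km})$ | $(\sqrt{m/K},\ \sqrt{Km})$ |
| All on one arm | $m$ | $(\sqrt m,\ K\sqrt m)$ | $(\sqrt m,\ K\sqrt m)$ |

*Table 1: Orders of $(\mathcal R^{\log},\mathcal R)$ for $m\ge K^3$. Logarithms are suppressed in the third column only.*

### 5.1 Explicit rates

**Corollary 1.** *Let $m_{\min}=\min_i m_i$.*

*(a) With no allowance,*
$$
F(T,0)\asymp T\min\left\{1,\ \sqrt{\frac1{m_{\min}}\log\Big(1+\frac{m}{m_{\min}+T}\Big)}\right\}.
$$

*(b) If all counts are equal, then $F(T,B)\asymp F(T,0)$ for every $B$.*

*(c) If $T\ge m$, then*
$$
F(T,B)\asymp\min\left\{T,\ \min_{0\le k<K}\Big(\sqrt{C_kT}+\frac{kT}{B}\Big)\right\}.
$$

In (c), the learner spends its allowance on the $k$ rarest arms and lets the logging shares pay for the others. A single baseline arm forces $k=K-1$, which gives the rate of Lattimore (2015). The choice $k=0$ gives the stochastic rate of Müller et al. (2025), here with no allowance and no logarithm. Parts (a) and (b) show that a logarithm is necessary at short horizons, even without a safety constraint.

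### 5.2 Unknown horizon

**Corollary 2.** *Fix $b\ge0$ and $\gamma\in(0,1)$. There is one algorithm such that, for all $t\ge1$,*
$$
\mathcal R^{\log}(t)\le bt^\gamma,\qquad \mathcal R(t)\le c_\gamma F(t,bt^\gamma),
$$
*where $c_\gamma$ depends only on $\gamma$.*

*Sketch of Proof*: Restart Clone on epochs of doubling length. Lemma 1 bounds the regrets of the epochs by a geometric series. $\square$

### 5.3 High-probability and instance-dependent bounds

Fix $\delta\in(0,1)$. Set $\Lambda=2\log(K/\delta)$ for rewards in $[0,1]$; this gives the confidence radii used by OtO. For 1-subgaussian rewards with means in $[0,1]$, set $\Lambda=8\log(K/\delta)$. In both cases $\Lambda>1$, and we put $\beta=\sqrt\Lambda\sum_i\sqrt{m_i}/m$.

If arm $i$ has $n$ samples before round $t$, let $\underline\mu_i(t)$ and $\overline\mu_i(t)$ be its empirical mean minus and plus $\frac12\sqrt{\Lambda/n}$, clipped to $[0,1]$. For $n=0$, use $0$ and $1$. Let $U(t)$ maximize $\overline\mu_i(t)$, and let $L(t)$ maximize $\underline\mu_i(t)$.

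The next algorithm keeps a budget, as OtO does. It measures the budget against the logging policy itself, and it tracks that policy when the budget is short. These *fallback* rounds continue to explore.

> **Algorithm 2.** Input: the offline data, $b\ge0$ and $\delta$. Start with $Z=0$ and all $q_i=0$. In round $t$:
>
> 1. Add $b$ to $Z$, and compute $c(t)=\sum_i\pi_i\overline\mu_i(t)-\underline\mu_{U(t)}(t)$.
> 2. If $c(t)\le Z$, pull $U(t)$ and subtract $c(t)$ from $Z$.
> 3. Otherwise, the round is a fallback round. In the first $K$ such rounds, pull $L(t)$. In later ones, pull an arm minimizing $(q_i+1)/\pi_i$ and increase its $q_i$ by one. This is the D'Hondt apportionment rule.

Set $\Psi(t)=0$ if $\Delta_0=0$. Otherwise set

$$
\Psi(t)=\min_{0\le k<K}\left\{\Delta_0\min(t,s_k)+\frac{2\Lambda k}{b}\right\},\qquad s_k=\Big(\frac{8\Lambda C_k}{(\Delta_0+b)^2}-m\Big)_+.
$$

**Theorem 2.** *For every instance and every $T$, with probability at least $1-2T\delta$, Algorithm 2 satisfies the following for all $t\le T$:*

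$$
R^{\log}(t)\le bt+\min(\beta t,K), \tag{4}
$$

$$
R(t)\le\min\left\{\sum_{i:\Delta_i>0}\Delta_i\Big(\frac{\Lambda}{\Delta_i^2}-m_i\Big)_+,\ \ 2t\max_{J\subseteq[K]}\sqrt{\frac{\Lambda|J|}{t+m_J}}\right\}+\Psi(t)+4K, \tag{5}
$$

$$
R(t)\le17\Lambda\,t\,\varepsilon^*(t,bt)+4K. \tag{6}
$$

*Moreover, $\Psi(t)\le4K\Lambda/b$.*

*Sketch of Proof*: After about $s_k$ fallback rounds, both $\mu_0$ and all but $k$ of the arms are estimated accurately. Only those $k$ arms can drain the budget afterwards. $\square$

To compare with (1), take $b=\alpha\beta$ and $\Lambda=2\log(K/\delta)$. Inequality (4) caps the term $\beta t$ at $K$, and it loses nothing when the horizon is unknown. Whenever $b\le\log(K/\delta)$, we also have

$$
\Psi(t)+4K\le\frac{12K\log(K/\delta)}{\alpha\beta}.
$$

So (5) implies the instance-dependent bound for OtO. Adding $2t^2\delta$ for the failure event gives its minimax bound as well. Unlike the extra term in (1), $\Psi(t)$ stays bounded uniformly in $t$ at $b=0$ when every arm is logged.

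Inequalities (4) and (6) place Algorithm 2 on the frontier at all times, up to a factor $O(\Lambda)$ and additive terms of order $K$.

## 6 Proof of the main theorem (Theorem 1)

### 6.1 Upper bound

Suppose first that $\varepsilon=50\varepsilon^*>1/40$. Following $\pi$ gives $\mathbb ER^{\log}(t)=0$ and $R(T)\le T\le2000T\varepsilon^*$.

Assume from now on that $\varepsilon\le1/40$. By Lemma 1, $\varepsilon$ is $(T,B/50)$-feasible. Put $\kappa=\sum_i(a_i-\pi_i)_+$ and $A=\sum_{i\notin S}a_i$. Since $a_i>2\pi_i$ outside $S$,

$$
A\le2\kappa,\qquad\pi(S^c)\le\kappa,\qquad50\,T\varepsilon\kappa\le B. \tag{7}
$$

Until the last step, we condition on the clone counts $(N_i)$. We extend the notation $\mu_j$, $\Delta_j$ and $T_j(t)$ to copies. The copies use disjoint samples, so we may give each copy $j$ its own independent i.i.d. Bernoulli$(\mu_j)$ stream, whose first $n_j$ bits are offline.

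Let $x_j=\nu$ for a clone, and let $x_j=m_i$ for the probe of arm $i$. Then $n_j\ge x_j/3-1$. By (2) and (3), $\sum_j\phi(x_j)\le5$. Define

$$
W_j=\sup_{s\ge0}\big(\mu_j-H_j(s)\big)_+,\qquad Q_j(g)=\#\{0\le s<T:H_j(s)\ge\mu_j+g\}.
$$

**Lemma 2.** *We have $\mathbb EW_j\le\varepsilon/2$ and $\mathbb EW_j^2\le\varepsilon^2/2$. For $2\varepsilon\le g\le1$, we have $g\,\mathbb EQ_j(g)\le3T\varepsilon\,\phi(x_j)$.*

*Proof*: Fix $w>0$. By Hoeffding's lemma, the process $\exp\{8w(n\mu_j-Y_j(n))-8w^2n\}$ is a supermartingale starting at $1$. If $W_j>w$, this process exceeds $e^{2w/\varepsilon}$ for some $n$. Ville's inequality gives $\mathbb P(W_j>w)\le e^{-2w/\varepsilon}$, and both moment bounds follow.

Now let $\eta=3\varepsilon g$, so that $6\varepsilon^2\le\eta\le3/40$. With $n=n_j+s$, the Chernoff bound with parameter $4\varepsilon$ gives

$$
\mathbb P\big(H_j(s)\ge\mu_j+g\big)\le e^{1-4\varepsilon gn+2\varepsilon^2n}\le e^{1-\eta n}.
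$$

This also holds for $n=0$. Write $x=x_j$. For $v\in[s,s+1]$ we have $n_j+s\ge x/3+v-2$. Comparing the sum over $s$ with an integral,

$$
\mathbb EQ_j(g)\le e^{1+2\eta}\,e^{-x\eta/3}\,\frac{1-e^{-T\eta}}{\eta}.
$$

We use three elementary bounds:

$$
(x+T)(1-e^{-T\eta})\le T(1+x\eta),\qquad(1+x\eta)e^{-x\eta/6}\le6e^{-5/6},\qquad e^{-x\eta/6}\le e^{-x\varepsilon^2}.
$$

They give $g\,\mathbb EQ_j(g)\le2e^{1/6+2\eta}\,T\varepsilon\phi(x)\le3T\varepsilon\phi(x)$. $\square$

**Lemma 3.** *Let $\bar\mu$ be the average of $\mu_j$ over the $N$ clones. For every $t\le T$,*
$$
\sum_{j\text{ clone}}(\bar\mu-\mu_j)\,\mathbb ET_j(t)\le0.
$$

*Proof*: Order the pairs $(j,s)$, $0\le s<T$, by decreasing $G_j(s)$, then by the priority of $j$, then by increasing $s$. Each $G_j$ is nonincreasing, so the algorithm merges lists that are already sorted. Hence $T_j(t)>s$ exactly when fewer than $t$ pairs precede $(j,s)$.

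Each $G_j(s)$ depends only on the stream of $j$ and is nondecreasing in its bits. It follows that $T_j(t)$ is nondecreasing in the bits of $j$ and nonincreasing in all other bits. Consider $\mathbb E_\mu T_j(t)$ as a function of an arbitrary vector $\mu$ of copy means. By the monotone coupling of Bernoulli variables, it is nondecreasing in $\mu_j$ and nonincreasing in every other coordinate.

Take clones $j,l$ with $\mu_j\ge\mu_l$, and obtain $\mu'$ from $\mu$ by lowering $\mu_j$ to $\mu_l$. Under $\mu'$ the two clones are exchangeable, because they have the same mean, offline count and index rule, and the priorities are uniform. Thus

$$
\mathbb E_\mu T_j(t)\ge\mathbb E_{\mu'}T_j(t)=\mathbb E_{\mu'}T_l(t)\ge\mathbb E_\mu T_l(t).
$$

The sum in the lemma equals $-\frac1{2N}\sum_{j,l}(\mu_j-\mu_l)(\mathbb ET_j(t)-\mathbb ET_l(t))$, where $j,l$ range over the clones. Every product in this double sum is nonnegative. $\square$

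**Regret against the best arm.** We use the decomposition from the analysis of MOSS (Audibert and Bubeck, 2009). Every arm has a copy, so let $j^*$ be a copy of an optimal arm. Its index never falls below $\mu^*-W_{j^*}-3\varepsilon$. A copy with $\Delta_j\ge2(W_{j^*}+3\varepsilon)$ is therefore pulled only when $H_j(s)\ge\mu_j+\Delta_j/2$. Hence

$$
R(T)\le2T(W_{j^*}+3\varepsilon)+\sum_{j:\Delta_j\ge6\varepsilon}\Delta_jQ_j(\Delta_j/2).
$$

By Lemma 2,

$$
\mathbb ER(T)\le7T\varepsilon+6T\varepsilon\sum_j\phi(x_j)\le37T\varepsilon=1850\,T\varepsilon^*. \tag{8}
$$

**The cost of the probes.** Suppose that there is at least one probe. Then $A\ge\phi(\nu)\ge1/N$ by (3). Let $\bar W$ be the average of $W_j$ over the clones, and let $V=(\bar W-\varepsilon)_+$. The $W_j$ are independent, and $(y-\varepsilon/2)_+\le y^2/(2\varepsilon)$ for all real $y$. So

$$
\mathbb EV\le\mathbb E(\bar W-\mathbb E\bar W-\varepsilon/2)_+\le\frac{\operatorname{Var}\bar W}{2\varepsilon}\le\frac{\varepsilon}{4N}\le\frac{\varepsilon A}{4}.
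$$

The largest clone index is always at least the average clone index, which is at least $\bar\mu-\bar W$. Because of its penalty, a probe $j$ is pulled only when

$$
H_j(s)\ge\bar\mu-\bar W+3\varepsilon\ge\bar\mu-V+2\varepsilon.
$$

Put $d_j=\bar\mu-\mu_j$. If $d_j>2V$, the right side is at least $\mu_j+d_j/2+2\varepsilon$. Therefore

$$
\sum_{j\text{ probe}}d_jT_j(t)\le2TV+\sum_{j\text{ probe},\ d_j>0}d_jQ_j(d_j/2+2\varepsilon).
$$

By Lemma 2 and (7), the expectation is at most $(\frac12+6)T\varepsilon A\le13T\varepsilon\kappa$. This bound is trivial when there are no probes.

**Regret against the logging policy.** Add Lemma 3 to the last bound, and average over the clone counts. Since $\mathbb E\bar\mu=\mu_S:=\sum_{i\in S}m_i\mu_i/m_S$, we obtain

$$
\mathbb E\sum_{\tau\le t}(\mu_S-\mu_{I(\tau)})\le13T\varepsilon\kappa.
$$

Finally, $\mu_0\le\pi(S)\mu_S+\pi(S^c)\mu^*$ and $R(t)\le R(T)$. By (7) and (8),

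$$
\mathbb ER^{\log}(t)\le13T\varepsilon\kappa+\pi(S^c)\,\mathbb ER(T)\le50T\varepsilon\kappa\le B.\qquad\square
$$

### 6.2 Lower bound

Take an algorithm with $\mathcal R^{\log}(T)\le B$, and any $r>\mathcal R(T)/T$. It suffices to show that $\varepsilon^*\le3200r$. We may assume $3200r\le1$. Put $g=8r$, $u=18g^2$ and $\varepsilon=400g=3200r$. We will show that $\varepsilon$ is $(T,B)$-feasible.

For a proper subset $J$ of $[K]$, let $\mathbb P_J$ be the law under the Bernoulli instance with means $\frac12-g$ on $J$ and $\frac12$ elsewhere. For $i\in J$, let $\mathbb P_{J,i}$ be the law after raising $\mu_i$ to $\frac12+g$. Markov's inequality and $\mathcal R(T)\le Tr$ give

$$
\mathbb P_J\big(T_i(T)\ge T/2\big)\le\tfrac14,\qquad\mathbb P_{J,i}\big(T_i(T)\ge T/2\big)\ge\tfrac34. \tag{9}
$$

One sample of arm $i$ carries relative entropy

$$
\mathrm{kl}\big(\tfrac12+g,\tfrac12-g\big)=2g\log\frac{1+2g}{1-2g}\le9g^2=u/2.
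$$

Suppose an event $E$ is determined by the first $n$ rewards of arm $i$, the reward streams of the other arms and the internal randomness. The data processing inequality then gives

$$
\mathrm{kl}\big(\mathbb P_{J,i}(E),\mathbb P_J(E)\big)\le nu/2. \tag{10}
$$

Apply (10) to the event in (9), with $n=m_i+T$. Since $\mathrm{kl}(\frac34,\frac14)>\frac12$, we get $(m_i+T)u\ge1$. Consequently,

$$
h:=\big\lceil\min(T/2,1/u)\big\rceil\ge\frac{T}{2(m_i+T)u}.
$$

Next take $E=\{T_i(T)\ge h\}$. This event is decided before the $h$-th online reward of arm $i$ is seen, so (10) applies with $n=m_i+h-1\le m_i+1/u$. By (9), $\mathbb P_{J,i}(E)\ge1/2$. The inequality $\mathrm{kl}(p,p')\ge p\log(1/p')-\log2$ now yields $\mathbb P_J(E)\ge e^{-m_iu}/(4e)$. Hence

$$
\mathbb E_JT_i(T)\ge h\,\mathbb P_J(E)\ge\frac{Te^{-m_iu}}{8e(m_i+T)u}.
$$

Since $\varepsilon^2\ge u$ and $8eu/\varepsilon=(144e/400)g\le g$, we conclude that

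$$
T\varepsilon a_i\le g\,\mathbb E_JT_i(T)\qquad\text{for every }i\in J. \tag{11}
$$

Summing (11) gives $\sum_{i\in J}a_i\le1/400$. The set $[K]$ is a union of two proper subsets, so $\sum_ia_i\le1/200$. This proves the first condition in (2).

It also shows that $J=\{i:a_i>\pi_i\}$ is a proper subset. For this $J$, (11) and $\varepsilon\ge g$ give

$$
T\varepsilon\sum_i(a_i-\pi_i)_+\le g\sum_{i\in J}\big(\mathbb E_JT_i(T)-T\pi_i\big)=\mathbb E_JR^{\log}(T)\le B.
$$

This is the second condition in (2). $\square$

## 7 Conclusions

For bounded rewards, the two inequalities in (2) describe the whole trade-off between the two expected regrets, up to universal constants. Safety has a price only where the required exploration exceeds the logging share.

Two questions remain open. For unbounded rewards, and for linear allowances with an unknown horizon, our guarantee is Theorem 2, which loses a logarithmic factor and an additive $O(K)$. We do not know how much of this loss is necessary. We also do not know an analogue of cloning for linear bandits, where observations cannot be assigned to separate arms.

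## Appendix: Omitted Proofs

### A.1 Two consequences of feasibility

**Lemma 4.** *Let $\varepsilon$ be $(T,B)$-feasible.*

*(a) Every $J\subseteq[K]$ satisfies $|J|\le2(m_J+T)\varepsilon^2$.*

*(b) Some $k<K$ satisfies $C_k\le4(m+T)\varepsilon^2$ and $k\le4B\varepsilon$.*

*Proof*: (a) Let $J$ be nonempty. The function $\phi$ is convex, so $|J|\,\phi(m_J/|J|)\le1$. With $e^{-y}\ge1-y$, this gives $|J|-m_J\varepsilon^2\le(m_J+T)\varepsilon^2$.

(b) Let $k$ count the arms with $(m+T)\pi_i\varepsilon^2<1/4$. By (a), $K\le2(m+T)\varepsilon^2$. So the most frequently logged arm is not counted, and $C_k\le4(m+T)\varepsilon^2$.

A counted arm has $m_i\varepsilon^2<1/4$, and thus $e^{-m_i\varepsilon^2}\ge3/4$. Then $a_i\le1$ forces $T\varepsilon^2\ge1/2\ge2m_i\varepsilon^2$. It follows that $a_i\ge1/(2T\varepsilon^2)$, while $\pi_i\le1/(4T\varepsilon^2)$. The second condition in (2) gives $k/(4\varepsilon)\le B$. $\square$

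### A.2 Proof of Corollary 1

By Theorem 1, it suffices to evaluate $\varepsilon^*$.

(a) For $B=0$, feasibility means that $a_i\le\pi_i$ for all $i$. Equivalently, $\phi(m_{\min})\le m_{\min}/m$. This is impossible if $m_{\min}=0$. Otherwise, put $z=m_{\min}\varepsilon^2$ and $y=m/(m_{\min}+T)$. The condition becomes $ze^z\ge y$. Since $e^z-1\le ze^z\le e^{2z}-1$, the smallest such $z$ lies between $\frac12\log(1+y)$ and $\log(1+y)$.

(b) With equal counts, the first condition in (2) already gives $a_i\le1/K=\pi_i$. So $\varepsilon^*$ does not depend on $B$.

(c) The lower bound follows from Lemma 4(b) and $m+T\le2T$. For the upper bound, take any $k$ for which $\varepsilon=\sqrt{C_k/T}+k/B$ is finite. Then $a_i\le1/(T\varepsilon^2)\le1/C_k$ for all $i$. Thus $\sum_ia_i\le1$, and at most $k$ arms have $a_i>\pi_i$. Their total contribution to the second condition is at most $k/\varepsilon\le B$. $\square$

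### A.3 Proof of Corollary 2

For $r=0,1,\dots$, run Clone in rounds $2^r,\dots,2^{r+1}-1$ with horizon $2^r$ and allowance $B_r=(1-2^{-\gamma})b\,2^{r\gamma}$. Each run starts from the original offline data only, so Theorem 1(a) applies to it. Hence

$$
\mathcal R^{\log}(t)\le\sum_{r:2^r\le t}B_r\le bt^\gamma.
$$

Let $\gamma'=\max(\gamma,1/2)$ and $\lambda_r=(t/2^r)^{\gamma'}/(1-2^{-\gamma})$. For $2^r\le t$ we have $\lambda_r\ge\sqrt{t/2^r}$ and $bt^\gamma/\lambda_r\le B_r$. Lemma 1 gives $\varepsilon^*(2^r,B_r)\le\lambda_r\varepsilon^*(t,bt^\gamma)$, an inequality that is trivial when $\varepsilon^*(t,bt^\gamma)=1$. Therefore

$$
\mathcal R(t)\le\frac{2000\,t\,\varepsilon^*(t,bt^\gamma)}{1-2^{-\gamma}}\sum_{r:2^r\le t}(2^r/t)^{1-\gamma'}.
$$

The sum is at most $1/(1-2^{\gamma'-1})$. Theorem 1(b) completes the proof. $\square$

### A.4 Proof of Theorem 2

An interval built from $n$ samples has width at most $\omega(n)=\min(1,\sqrt{\Lambda/n})$. Apply Hoeffding's inequality with a union bound over the $K$ arms and the $T$ possible sample sizes of each. With probability at least $1-2T\delta$, all intervals used up to round $T$ contain their means. We work on this event.

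Write $\omega_i(\tau)=\omega(m_i+T_i(\tau-1))$, and let $f$ be the number of fallback rounds up to time $t$.

**Tracking the logging policy.** For arms $i,l$ in the support of $\pi$, we always have $q_i/\pi_i\le(q_l+1)/\pi_l$. This is trivial if $q_i=0$. Otherwise it held just after the last increase of $q_i$. Multiply by $\pi_i\pi_l$ and sum over either index. With $q=\sum_iq_i=(f-K)_+$, this gives

$$
q\pi_i-1\le q_i\le(q+K)\pi_i. \tag{12}
$$

In particular, $q_i\le f\pi_i$, since all $q_i$ vanish when $f\le K$.

Every arm $i$ satisfies $\mu_{L(\tau)}\ge\underline\mu_i(\tau)\ge\mu_i-\omega(m_i)$. If $f\ge1$, let $\tilde\mu$ be the average mean of the $f-q=\min(f,K)$ LCB pulls. Then

$$
\sum_{\tau\le t\text{ fallback}}(\mu_0-\mu_{I(\tau)})=\sum_i(f\pi_i-q_i)(\mu_i-\tilde\mu)\le\sum_i(f\pi_i-q_i)\,\omega(m_i)\le\min(f\beta,K). \tag{13}
$$

A UCB round $\tau$ loses at most $c(\tau)$ against $\mu_0$. These charges total at most $bt$, because $Z$ never becomes negative. This proves (4).

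**The number of fallback rounds.** We claim that

$$
\Delta_0f\le\Psi(t)+K+2. \tag{14}
$$

We may assume $\Delta_0>0$. Fix $k$ such that $s_k$ and $k/b$ are finite; for other $k$, the required bound follows from $f\le t$. Put $D=\Delta_0+b$. If $f\le K+\lceil s_k\rceil$, there is nothing to prove. Otherwise, let $t_0$ be the time of fallback round number $K+\lceil s_k\rceil$.

After $t_0$, by (12), every arm with $m_i\ge1$ has at least

$$
m_i+q_i\ge\frac{m_i+q_i+1}{2}\ge\frac{(m+s_k)\pi_i}{2}\ge\frac{4\Lambda C_k\pi_i}{D^2}
$$

samples. Thus $\omega_i(\tau)\le\frac D2(C_k\pi_i)^{-1/2}$ for $\tau>t_0$. In particular, only the $k$ rarest arms can have $\omega_i(\tau)>D/2$. By Cauchy–Schwarz and $C_k\ge K$, we also have $\sum_i\pi_i\omega_i(\tau)\le D/2$. Since $\underline\mu_{U(\tau)}(\tau)\ge\mu^*-\omega_{U(\tau)}(\tau)$, it follows that

$$
c(\tau)-b\le\omega_{U(\tau)}(\tau)-D/2\qquad\text{for }\tau>t_0.
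$$

Let $t_1\le t$ be the last fallback round, and let $f'$ count the fallback rounds in $(t_0,t_1]$. Let $\mathcal T$ consist of $t_1$ and the UCB rounds in $(t_0,t_1)$. The budget was nonnegative at $t_0$, and the test failed at $t_1$. Therefore

$$
b(f'-1)<\sum_{\tau\in\mathcal T}\big(c(\tau)-b\big)\le k\sum_{n\ge0}\big(\omega(n)-D/2\big)_+.
$$

The last step holds because each pair consisting of an arm $U(\tau)$ and its sample size occurs at most once in $\mathcal T$.

The sum over $n$ vanishes if $D\ge2$. Otherwise, using $\Lambda\ge1$, it is at most

$$
\int_{D/2}^1\Big(\frac{\Lambda}{y^2}+1\Big)dy\le\frac{2\Lambda}{D}.
$$

For $k=0$ the strict inequality above is a contradiction, so this case does not arise. For $k\ge1$ it gives $f'\le1+2\Lambda k/(bD)$. Hence $f\le K+2+s_k+2\Lambda k/(bD)$. Together with $f\le t$ and $\Delta_0\le\min(1,D)$, this proves (14).

**Regret against the best arm.** By (13) and (14), the fallback rounds contribute at most $\Psi(t)+2K+2\le\Psi(t)+3K$ to $R(t)$.

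A suboptimal arm with $n$ samples can equal $U(\tau)$ only if $\Delta_i\le\omega(n)$. It is therefore pulled in at most $(\Lambda/\Delta_i^2-m_i)_++1$ UCB rounds. This proves the first bound in (5).

For the second bound, which follows the UCB analysis of Sentenac et al. (2025), put $y=\min_{J\ne\emptyset}(t+m_J)/|J|$ and $x=\sqrt{\Lambda/y}$. Taking $J=\{i:m_i<y\}$ shows that $\sum_i(y-m_i)_+\le t$. UCB pulls with gap at most $x$ cost at most $tx$ in total. An arm with a larger gap costs at most $x(y-m_i)_++1$, because $(\Lambda/\Delta-m_i\Delta)_+$ is nonincreasing in $\Delta$. So the UCB rounds cost at most $2tx+K$, which completes (5).

**Bounds on $\Psi$.** Take $k=K-1$, for which $C_k=K$. Since $\Delta_0/(\Delta_0+b)^2\le1/(4b)$, we get $\Psi(t)\le4K\Lambda/b$.

Inequality (6) is trivial if $\varepsilon:=\varepsilon^*(t,bt)$ equals $1$. Otherwise, take $k$ from Lemma 4(b), so that $2\Lambda k/b\le8\Lambda t\varepsilon$. Put

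$$
z=\sqrt{8\Lambda C_k/(m+t)}\le\sqrt{32\Lambda}\,\varepsilon.
$$

If $\Delta_0\le z$, then $\Delta_0t\le zt$. If $\Delta_0>z$, then $\Delta_0s_k\le8\Lambda C_k/z-mz=zt$. In both cases $\Psi(t)\le14\Lambda t\varepsilon$. By Lemma 4(a), the second entry of the minimum in (5) is at most $2\sqrt{2\Lambda}\,t\varepsilon\le3\Lambda t\varepsilon$. Adding these bounds gives (6). $\square$
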